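# How Fast is Muon with Shuffled Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the iteration complexity of Muon depends on the target accuracy $\epsilon$ when a smooth nonconvex sum of $n$ functions is processed without replacement. The best previous guarantee in this setting is $O(\epsilon^{-3})$ iterations for reaching gradient norm $\epsilon$. We show that with a fresh random permutation in every epoch, the unmodified algorithm needs only $O(\epsilon^{-8/3})$ iterations. The reason is that reshuffling makes the error in the momentum almost symmetric, however skewed the individual gradients are. We also prove that no choice of constant step size and momentum improves the exponent $8/3$, even at a polynomial cost in $n$. If the data are shuffled once or not at all, we prove that $\Omega(\epsilon^{-3})$ iterations are necessary, so reshuffling changes the exponent. The faster rate appears only at high accuracy: for $n^{-7/2}\lesssim\epsilon\lesssim n^{-1/2}$, the complexity under reshuffling is $\Theta(\sqrt n\,\epsilon^{-3})$. Our upper bounds also cover Signum and normalized SGD with momentum.

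## 1 Introduction

Consider the problem of finding an approximately stationary point of
$$F(X)=\frac1n\sum_{i=1}^n f_i(X),$$
where $X$ is a matrix and each $f_i$ is a smooth, possibly nonconvex loss on one mini-batch. Muon [7], now widely used for training neural networks, averages the gradients it sees and moves along the polar factor of this average. Given a step size $\eta>0$ and a momentum parameter $\beta\in[0,1)$, it starts from $X_1$ and $M_0=0$ and iterates
$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(X_t),\qquad X_{t+1}=X_t-\eta\,\mathrm{polar}(M_t).\tag{1}$$
Here $\mathrm{polar}(M)=PQ^\top$ for a reduced singular value decomposition $M=P\Sigma Q^\top$.

Most analyses take the indices $i_t$ to be independent. Training usually proceeds in epochs instead, each of which uses every function once. There are three standard ways to order an epoch:

- **Random reshuffling** draws an independent uniform permutation for each epoch.
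- **Single shuffling** draws one uniform permutation and keeps it.
- **A fixed order** uses $1,\dots,n$ in every epoch.

| | Random reshuffling | Single shuffling | Fixed order |
|---|---|---|---|
| Upper bound | $\sqrt n\,\epsilon^{-3}$ and $\boldsymbol{n^{8/3}\log n\cdot\epsilon^{-8/3}}$ | $n\,\epsilon^{-3}$ | $n\,\epsilon^{-3}$ |
| Lower bound | $\boldsymbol{\min\{\sqrt n\,\epsilon^{-3},\ n^{5/3}\epsilon^{-8/3}\}}$ | $\boldsymbol{\sqrt n\,\epsilon^{-3}}$, and $\boldsymbol{n\,\epsilon^{-3}}$ for small $\epsilon$ | $\boldsymbol{n\,\epsilon^{-3}}$ |

*Table 1: Iterations needed by optimally tuned Muon, for $\epsilon\lesssim n^{-1/2}$. New results are in bold. The exponent 3 in the upper bounds is due to [6]; Theorem 5 gives the dependence on $n$ under our assumptions. The lower bound for reshuffling is proved for horizons up to $e^{\Omega(n)}$.*

With independent indices, Muon is known to need at most $O(\epsilon^{-4})$ iterations [9, 12], by extensions of the analysis of normalized momentum in [5]. Huang, Pu and Johansson [6] recently obtained $O(\epsilon^{-3})$ under shuffling. Related work studies sign methods with reshuffling [13] and the implicit bias of shuffled steepest descent [10]. For plain SGD, the effect of the ordering is much better understood [4, 11, 14, 15]. In particular, Safran and Shamir [15] separated single shuffling from reshuffling on strongly convex quadratics. For Muon, we are not aware of a result showing whether $\epsilon^{-3}$ is the right rate, or whether the three orderings have different exponents.

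We answer both questions:

- In Sec. 3 we prove an $O(\epsilon^{-8/3})$ upper bound for random reshuffling, and a lower bound with the same exponent. The upper bound uses parameters for which the momentum is dominated by noise at most iterations.
- In Sec. 4 we prove an $\Omega(\epsilon^{-3})$ lower bound for single shuffling.
- In Sec. 5 we prove an $\Omega(n\epsilon^{-3})$ lower bound for a fixed order, and locate the least momentum with which accuracy $\epsilon$ can be reached at all.
- In Sec. 6 we record $\epsilon^{-3}$ upper bounds that match these lower bounds in all parameters for a fixed order, for single shuffling at high accuracy, and for reshuffling at moderate accuracy.

For reshuffling at high accuracy, our bounds differ by a factor of at most $O(n\log n)$. We do not close this gap.

## 2 Preliminaries

For $r\times d$ matrices with $r\le d$, we write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the spectral, nuclear and Frobenius norms. Thus $\|\cdot\|_*\le\sqrt r\|\cdot\|_2$. We set $a=1-\beta$. The letters $c,C$ denote positive universal constants that may change between occurrences.

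**Assumption 1.** We have $n\ge2$ and $F(X_1)-\inf F\le\Delta$. For all $i,X,Y$,
$$\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|,\qquad \frac rn\sum_{j=1}^n\|\nabla f_j(X)-\nabla F(X)\|_2^2\le\nu^2 .$$

Throughout, the target accuracy satisfies
$$0<\epsilon\le c\,\min\{\nu,\sqrt{L\Delta}\}/\sqrt n\tag{2}$$
for a sufficiently small $c$.

In the lower bounds, $n\ge128$, $r\ge2$ and $L,\Delta,\nu>0$ are arbitrary. We say that **$T$ iterations do not suffice** for $(\eta,\beta)$ if, for some $d$, there is an instance satisfying Assumption 1 on which
$$\mathbb E\Big[\min_{t\le T}\|\nabla F(X_t)\|_*\Big]>\epsilon .$$

**Remark 1 (Other Norms).** The upper bounds use only that $\|\cdot\|_*$ is dual to $\|\cdot\|$, that $\|\cdot\|_*\le\sqrt r\|\cdot\|_2$, and that $U_t=\mathrm{polar}(M_t)$ satisfies $\|U_t\|\le1$ and $\langle U_t,M_t\rangle=\|M_t\|_*$. They therefore hold for Signum [1], with $r$ the dimension, and for normalized SGD with momentum [5], with $r=1$.

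**Remark 2 (Scope of the Lower Bounds).** The hard instance may depend on $\eta,\beta,T$, but not on the random permutations. The bounds thus apply to every tuning based on $n,r,L,\Delta,\nu,\epsilon,T$. They concern iteration (1), and do not cover schedules, Nesterov corrections or approximate polar factors. Some restriction on schedules is necessary, since varying $\eta$ and $\beta$ within an epoch can simulate full-batch descent.

## 3 Muon with Random Reshuffling

Our main result is the following upper bound.

**Theorem 1.** *Under Assumption 1 and random reshuffling, suppose that $an\le1$ and that $T$ is a multiple of $n$. Then for every $J\in\{1,\dots,n\}$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|_*\le \frac{Cn}{J}\left(\frac{\Delta}{\eta T}+\frac{\sqrt{L\Delta}}{aT}+\frac{L\eta\log n}{a}+a^2n^{3/2}\nu\right)+Ca^{3/2}n\nu+a\sqrt{J-1}\,\nu .$$
*In particular, let $\epsilon\le\nu n^{-7/2}$, $a=c(\epsilon/(n\nu))^{2/3}$ and $\eta=ca\epsilon/(Ln\log n)$. Then the left side is at most $\epsilon$ once*
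$$T\ge C\,\frac{L\Delta}{\epsilon^2}\cdot n^{8/3}\log n\cdot\Big(\frac\nu\epsilon\Big)^{2/3}.$$

To see the idea, let $S_j$ be the sum of the gradient errors over the first $j$ steps of an epoch. The error in the momentum is roughly $aS_j$, which has size $a\sqrt n\,\nu$. The usual argument asks for this to be below $\epsilon$, and so forces $a=O(\epsilon)$.

However, reversing a permutation turns $S_j$ into $-S_{n-j}$ and preserves the uniform distribution. The error at a random step of the epoch is therefore nearly symmetric, and by convexity of the norm a symmetric error cannot cause ascent on average. At the last step $S_n=0$, and the remaining error is only $a^{3/2}n\nu$. That step makes progress even when $a$ is of order $\epsilon^{2/3}$.

Symmetric noise is known to help sign methods [2], where it is an assumption on the data. Explicit reversal of permutations is used in [14] to accelerate SGD on quadratics. Here the reversal occurs only in the analysis.

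Theorem 1 also shows that less momentum is needed at moderate accuracy. Taking $J=\lceil n(an)^{2/3}\rceil$, then $T\to\infty$ and $\eta\to0$, leaves an error of $O((an)^{4/3}\nu/\sqrt n)$. This is smaller than the noise level $a\sqrt n\,\nu$ by a factor of $(an)^{1/3}$.

The next result shows that the exponent $8/3$ is the right one.

**Theorem 2.** *Under random reshuffling, for every $(\eta,\beta)$, $T$ iterations do not suffice if $T\le ce^{cn}$ and*
$$T\le c\,\frac{L\Delta}{\epsilon^2}\min\left\{\sqrt n\,\frac\nu\epsilon,\ \ n^{5/3}\Big(\frac\nu\epsilon\Big)^{2/3}\right\}.$$

Taking $\epsilon$ to be a large negative power of $n$ rules out every guarantee of the form $\mathrm{poly}(n)\,\epsilon^{-p}$ with $p<8/3$.

The main construction uses two rows of the matrix. The first moves at full speed and acts as a clock. It rotates the gradient of the second row, keeping that gradient large and almost orthogonal to the row's momentum. Noise slows the second row further, so the objective decreases very slowly.

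## 4 Muon with a Single Shuffling

When one permutation is reused, any asymmetry in its partial sums is repeated in every epoch. This brings the exponent back to 3.

**Theorem 3.** *Under single shuffling, for every $(\eta,\beta)$, $T$ iterations do not suffice if $T\le c\sqrt n\,L\Delta\nu/\epsilon^3$. If $\epsilon$ is below a positive threshold depending on $n,L,\Delta,\nu$, the same holds for $T\le c\,nL\Delta\nu/\epsilon^3$.*

Together with Theorem 1, this shows that for every fixed $n\ge128$, single shuffling is slower than reshuffling by a factor of $\Omega(\epsilon^{-1/3})$ as $\epsilon\to0$.

## 5 Muon with a Fixed Order

For a fixed order, the factor $n$ appears throughout the range (2).

**Theorem 4.** *Under a fixed order, for every $(\eta,\beta)$, $T$ iterations do not suffice if $T\le c\,nL\Delta\nu/\epsilon^3$. If $1-\beta\ge C\epsilon/(n\nu)$, then no number of iterations suffices.*

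By Theorem 5 below, accuracy $\epsilon$ is attainable whenever $1-\beta\le c\epsilon/(n\nu)$. The momentum threshold for a fixed order is thus determined up to a universal constant.

## 6 Matching Upper Bounds of Order $\epsilon^{-3}$

The following bound comes from the standard argument of [5]. Its exponent is known [6], and we include it to compare the remaining parameters.

**Theorem 5.** *Let $\chi=\sqrt n$ for random reshuffling and $\chi=n$ for any other choice of permutations. Under Assumption 1, if $an\le1$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|_*\le C\left(\frac\Delta{\eta T}+\frac{\sqrt{L\Delta}}{aT}+\frac{L\eta}a+a\chi\nu\right).$$
*With $a=c\epsilon/(\chi\nu)$ and $\eta=ca\epsilon/L$, this is at most $\epsilon$ once $T\ge C\chi L\Delta\nu/\epsilon^3$.*

This matches Theorem 4 and the second part of Theorem 3. It also matches Theorem 2 when $\epsilon\ge\nu n^{-7/2}$, within that theorem's range of horizons.

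## 7 Proofs

For a sequence $(u_q)$, write $\mathsf A_t[u]=a\sum_{q=1}^t\beta^{t-q}u_q$, with the convention $0^0=1$. Summation by parts gives
$$\mathsf A_t[u_q-u_{q-1}]=a\big(u_t-\mathsf A_{t-1}[u]-\beta^{t-1}u_0\big).\tag{3}$$

### 7.1 Proof of Theorem 1

We first collect some facts about random partial sums. Let $\xi_1,\dots,\xi_n$ sum to zero, with $\frac rn\sum_i\|\xi_i\|_2^2\le\nu^2$. Let $S_j$ be the sum of the first $j$ of them in a uniformly random order. The variance formula for sampling without replacement (e.g. [11, Lemma 1]) gives
$$\mathbb ES_j=0,\qquad r\,\mathbb E\|S_j\|_2^2\le\frac{j(n-j)}{n-1}\nu^2\le(n-j)\nu^2.\tag{4}$$

Let $S^{(1)},S^{(2)},\dots$ be such sums for distinct epochs, where the $\xi_i$ of an epoch may depend on earlier epochs. Contributions from different epochs are orthogonal martingale differences. Hence, for deterministic $|b_{l,i}|\le1$ and $an\le1$,
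$$\mathbb E\Big\|a^2\sum_{l\ge1}\beta^{n(l-1)}\sum_{i=1}^{n-1}b_{l,i}S_i^{(l)}\Big\|_*\le\frac{a^2n^{3/2}\nu}{\sqrt{1-\beta^{2n}}}\le2a^{3/2}n\nu.\tag{5}$$
The single-epoch estimate behind (5) is that a geometrically weighted sum over a random permutation has second moment of order $n^3a^2$. This estimate and its derivation by summation by parts appear, for scalars, in [15, Lemmas 1 and 7].

**Lemma 1.** *Let $an\le1$. There are matrices $Z_t$ such that, for $Y\in\{X_t,X_{t+1}\}$,*
$$\|M_t-\nabla F(Y)-Z_t\|_*\le\beta^t\sqrt{2L\Delta}+3L\eta/a,\qquad \mathbb E\|Z_t\|_*\le2a\chi\nu .$$
*Under random reshuffling, $\mathbb E\|Z_t\|_*\le2a^{3/2}n\nu$ whenever $n$ divides $t$.*

*Proof.* Let $\hat X_q$ be the first iterate of the epoch containing step $q$. Put $\zeta_q=\nabla f_{i_q}(\hat X_q)-\nabla F(\hat X_q)$ and $Z_t=\mathsf A_t[\zeta]$. Steps have length at most $\eta$, so
$$\|M_t-\mathsf A_t[\nabla F(X_q)]-Z_t\|_*\le2L\eta n\le2L\eta/a .$$
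The convex combination $\mathsf A_t[\nabla F(X_q)]+\beta^t\nabla F(X_1)$ is within $L\eta\sum_{i\ge0}a\beta^i(i+1)=L\eta/a$ of $\nabla F(Y)$. Smoothness gives $\|\nabla F(X_1)\|_*^2\le2L\Delta$. The first claim follows.

The sum $S_t=\sum_{q\le t}\zeta_q$ vanishes at the end of each epoch. Hence $\mathbb E\|S_t\|_*\le\chi\nu$, by (4) or by the triangle inequality. By (3), $Z_t=aS_t-a\mathsf A_{t-1}[S]$, which gives the second claim. If $n$ divides $t$, then $S_t=0$ and (5) applies. ∎

We now fix an epoch $k$ and bound the expected descent during it.

**Freezing the gradients.** Let $H=\lceil\log n/(an)\rceil$, so that $\beta^{nH}\le1/n$ and $n(H+1)\le C\log n/a$. Set
$$t_0=n\max\{0,k-1-H\},\qquad Y=X_{t_0+1},\qquad g=\nabla F(Y),\qquad \xi_i=\nabla f_i(Y)-g .$$
Given the history up to $t_0$, these are fixed, and the later permutations are independent and uniform. Let $S_j$ be the partial sums of the $\xi_i$ in epoch $k$. Let $S_j^{(l)}$ be those in epoch $k-l$, for $1\le l\le\min\{H,k-1\}$. Define
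$$B=-a^2\sum_l\beta^{n(l-1)}\sum_{i=1}^{n-1}S_i^{(l)},\qquad N_j=aS_j+B .$$

Let $t$ be step $j$ of epoch $k$. By (3),
$$a\sum_{q=t_0+1}^t\beta^{t-q}\xi_{i_q}-N_j=-a^2\sum_{i<j}\beta^{j-1-i}S_i+a^2\sum_l\beta^{n(l-1)}\sum_{i=1}^{n-1}(1-\beta^{j+n-1-i})S_i^{(l)}.$$
Since $0\le1-\beta^{j+n-1-i}\le2an$, (4) and (5) bound the expected nuclear norm of the right side by $5a^2n^{3/2}\nu$.

Replacing each $X_q$ by $Y$ for $t_0<q\le t$ shows that $M_t$ is within $L\eta n(H+1)$ of
$$g+\beta^{t-t_0}(M_{t_0}-g)+a\sum_{q=t_0+1}^t\beta^{t-q}\xi_{i_q}.$$
If $t_0=0$, the middle term has norm at most $\beta^t\sqrt{2L\Delta}$. Otherwise $\beta^{t-t_0}\le1/n$, and we apply the end-of-epoch case of Lemma 1 at time $t_0$. In both cases
$$\mathbb E\|M_t-g-N_j\|_*\le C\delta_t,\qquad \delta_t:=\beta^t\sqrt{L\Delta}+\frac{L\eta\log n}a+a^2n^{3/2}\nu+a^{3/2}\nu .$$
The defining properties of $U_t$ give
$$\langle g,U_t\rangle=\|M_t\|_*-\langle M_t-g,U_t\rangle\ge\|g+N_j\|_*-\|N_j\|_*-2\|M_t-g-N_j\|_* .\tag{6}$$

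**Using the symmetry.** Reversing the permutation of an epoch maps $S_i$ to $-S_{n-i}$, and so negates $\sum_{i=1}^{n-1}S_i$. Given the history up to $t_0$, the matrix $B$ therefore has a symmetric distribution, and it is independent of epoch $k$. It follows that $N_{n-j}$ is distributed as $-N_j$ for $1\le j<n$, and that $N_n=B$ is distributed as $-N_n$. Consequently
$$\sum_{j=1}^n\mathbb E\big[\|g+N_j\|_*-\|N_j\|_*\big]=\sum_{j=1}^n\mathbb E\left[\frac{\|g+N_j\|_*+\|g-N_j\|_*}2-\|N_j\|_*\right].$$

By the triangle inequality, the fraction is at least $\max\{\|g\|_*,\|N_j\|_*\}$. Every term on the right is thus nonnegative. Keeping only the last $J$ terms and using (4) and (5), the sum is at least
$$J\big(\mathbb E\|g\|_*-a\sqrt{J-1}\,\nu-2a^{3/2}n\nu\big).$$

**Summing up.** Throughout epoch $k$ we have $\|g-\nabla F(X_t)\|_*\le CL\eta\log n/a$. Combining this with (6), and summing over the steps of the epoch,
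$$\sum_t\mathbb E\langle\nabla F(X_t),U_t\rangle\ge\frac Jn\sum_t\Big(\mathbb E\|\nabla F(X_t)\|_*-a\sqrt{J-1}\,\nu-2a^{3/2}n\nu\Big)-C\sum_t\delta_t .$$
On the other hand, smoothness gives
$$\sum_{t=1}^T\langle\nabla F(X_t),U_t\rangle\le\frac\Delta\eta+\frac{L\eta T}2.\tag{7}$$
Summing over epochs and using $\sum_t\beta^t\le1/a$ proves the first claim.

For the second claim, take $J=1$. Since $\epsilon\le\nu n^{-7/2}$, we have $a\le n^{-3}$, and so $a^2n^{5/2}\nu\le a^{3/2}n\nu$. The choices of $a$ and $\eta$ make this term and the term containing $L\eta$ small multiples of $\epsilon$. As $\epsilon^2\le L\Delta$, the other two terms are small multiples of $\epsilon$ once $T\ge Cn^2\log n\cdot L\Delta/(a\epsilon^2)$. ∎

### 7.2 Proof of Theorem 2

We begin with two reductions, which are used in all the lower bounds.

**Two rows suffice.** Our functions depend only on the entries $y,x,z$ of a two-row block
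$$\begin{pmatrix}y&*&*\\ *&x^\top&z^\top\end{pmatrix},$$
where $y$ is a scalar and $x,z$ are vectors. The rows of the momentum then have disjoint supports, so the polar factor normalizes each nonzero row separately. Euclidean smoothness $C$ implies smoothness $2C$ in the sense of Assumption 1.

For general $r$, average $b=\lfloor r/2\rfloor$ copies of the function, placed on diagonal blocks. Each block follows the original trajectory. The smoothness bound, the initial gap and the nuclear norm of the gradient are preserved, while the Frobenius variance is divided by $b$. Since $b\ge r/3$, a single block may have variance $\nu^2/3$.

**Rescaling.** Replacing $f_i(X)$ by $\lambda wf_i(X/w)$ and $\eta$ by $w\eta$ multiplies the trajectory by $w$ and the gradients by $\lambda$. We may therefore take $\epsilon$ to be a small universal constant and $L$ a large one. In these units, call an instance *admissible* if it is $C$-smooth, has initial gap at most $D$, and has variance at most $\sigma^2$. In terms of the original parameters,
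$$D\asymp L\Delta/\epsilon^2,\qquad\sigma\asymp\nu/\epsilon .$$
By (2), $D\ge Cn$ and $\sigma\ge C\sqrt n$ with $C$ as large as we wish. It now suffices to keep the gradient norm above a universal constant with probability at least $1/30$.

We use different instances for different ranges of the parameters, a device also used for SGD in [15]. Let $\eta_0\le1/2$ be a small universal constant.

**Proposition 1.** *If $\eta>\eta_0$, there is an admissible instance on which the gradient norm is $1$ at every iterate, for every choice of permutations.*

**Proposition 2.** *The same holds if $\eta\le\eta_0$ and $an>64$.*

For the remaining range, let $\mathbf b_1,\dots,\mathbf b_n$ be the standard basis of $\mathbb R^n$, and set
$$W_t=\mathsf A_t[\mathbf b_{i_q}-\mathbf 1/n],\qquad\mu=\frac a\eta,\qquad\ell=\Big\lceil\frac4\eta\Big\rceil,\qquad u_t=\min\Big\{1,\frac{2\mu}{\sigma\|W_t\|_2}\Big\}.$$

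**Proposition 3.** *Let $\eta\le\eta_0$ and $\theta\in(0,1]$, and let $t_1\ge0$ be an integer with $\beta^{t_1}\ge e^{-130}$. If $T\le cD/(\theta\min\{\eta,a\})$, there is an admissible instance on which $\|\nabla F(X_t)\|_*\ge c$ for all $t\le T$, whenever the indices satisfy*
$$\eta\sum_{i=0}^{\ell-1}u_{t-i}\le5\theta\qquad\text{for all }t_1+\ell\le t\le T.\tag{8}$$
*For $\theta=1$ and $t_1=0$, condition (8) always holds.*

We first deduce the theorem. By Propositions 1 and 2, we may assume $\eta\le\eta_0$ and $an\le64$. Since $n\ge128$, this implies $a\le1/2$. Take $t_1=n\lceil1/(an)\rceil$, for which $\beta^{t_1}\ge e^{-2at_1}\ge e^{-130}$.

Lemma 3 in the appendix and a union bound show that, with probability at least $1/2$, we have $\|W_t\|_2\ge ca^{3/2}n$ for all $t_1<t\le T$. This is the only use of $T\le ce^{cn}$. Lemma 2 shows that in any epoch, the sum of $1/\|W_t\|_2$ over all but two steps is at most $C\sqrt n/a$. On this event, the sum of $u_t$ over the steps $t_1<t\le T$ of any one epoch is therefore at most
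$$Q:=C\left(\min\Big\{1,\frac\mu s\Big\}+\frac{\sqrt n}{\eta\sigma}\right),\qquad s:=a^{3/2}n\sigma .$$

A window of $\ell$ steps meets at most $\ell/n+2$ epochs. Hence (8) holds with $\theta=\min\{1,(1/n+\eta)Q\}$. Expanding the product,
$$\theta\min\{\eta,a\}\le C\left(\frac{\min\{a,a/s\}}n+\frac{a^2}s+\Big(\frac1n+a\Big)\frac{\sqrt n}\sigma\right)\le C\left(\frac1{n^{5/3}\sigma^{2/3}}+\frac1{\sqrt n\,\sigma}\right).$$
The last step uses $\min\{a,1/(\sqrt a\,n\sigma)\}\le(n\sigma)^{-2/3}$, the identity $a^2/s=\sqrt a/(n\sigma)$, and $an\le64$. Proposition 3 now gives the theorem. ∎

#### 7.2.1 Proof of Proposition 1

Let $p=\eta/\lceil\eta\rceil\in[\eta_0,1]$. Take every $f_i$ equal to $-\frac p{2\pi}\sin(2\pi y/p)$, and start at $y=0$. This instance is admissible, and its derivative is $-1$ at every multiple of $\eta$. By induction, $y$ increases by $\eta$ at every step. ∎

#### 7.2.2 Proof of Proposition 2

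We use a rare large gradient, as in the standard counterexamples for sign methods [8]. Start at $y=0$. Let $F'=1$ on $[-n,\infty)$ and $F'=0$ on $(-\infty,-n-1]$, with linear interpolation in between. Let $f_i'=F'+\xi_i$, where $\xi_1=2n-2$ and $\xi_i=-2$ for $i>1$. The variance is $4(n-1)$, so the instance is admissible.

While $y\ge-n$, the momentum is
$$m_t=2n\,\mathsf A_t[\mathbf 1\{i_q=1\}]-(1-\beta^t).$$
It is negative before the first use of $f_1$. If the latest use was $\tau\ge n/8$ steps ago, then
$$2n\,\mathsf A_t[\mathbf 1\{i_q=1\}]\le2na\beta^\tau\Big(1+\frac1{1-\beta^n}\Big)\le6an\,e^{-an/8}<\frac12<1-\beta^t .$$

So $y$ increases at all steps except at most $\lceil n/8\rceil\le n/4$ for each use of $f_1$. Among the first $t$ steps there are at most $(t+n)/4$ exceptions. Thus $y$ never falls below $-\eta n/2$, and $F'(y_t)=1$ for all $t$. ∎

#### 7.2.3 Proof of Proposition 3

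**The instance.** Let $b(y)=\exp(-1/(y(3-y)))$ on $(0,3)$, and $b(y)=0$ elsewhere. Let $e(y)$ be the vector $(b(y-k))_{k\in\mathbb Z}$ divided by its Euclidean norm. This is a smooth curve on the unit sphere, so
$$\langle e'(y),e(y)\rangle=0 .$$
Its $k$-th coordinate is supported on $[k,k+3]$. As in chain constructions [3], the curve keeps entering new coordinates.

At least two coordinates are positive at every $y$, and $b'/b$ is strictly decreasing on $(0,3)$. Hence $e'(y)\neq0$. Increasing $y$ by one only shifts the coordinates, so $\|e'\|_2\ge c$ and the first three derivatives of $e$ are bounded.

Define $h(y)=(e(y)-e(y-\eta))/\eta$. For small $\eta_0$ we have $\|h(y)\|_2\ge c$. Moreover $h,h',h''$ are bounded, and $h_k$ is supported on $[k,k+4]$. We keep only the coordinates $-3\le k\le\lceil\eta T\rceil$, which changes nothing at the points visited below.

Let $\psi$ be a smooth function that equals the identity on $[-5,5]$, with $\psi,\psi',\psi''$ bounded. Set
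$$F(y,x)=\sum_kh_k(y)\psi(x_k)-\Gamma(y),\qquad f_i=F+\sigma\langle\mathbf b_i-\mathbf 1/n,\,z\rangle .$$
To define $\Gamma$, let $\Lambda_R$ equal $1$ on $[0,R]$, vanish outside $[-1,R+1]$, and be linear in between. With $\hat\mu=\min\{1,\mu\}$, take
$$\Gamma'=2C_1\big(\Lambda_{10}+\hat\mu\theta\Lambda_{\eta T}\big),$$
where the universal constant $C_1$ is fixed below.

At most five coordinates of $h$ are nonzero at any point, so the functions are $C$-smooth. The variance is at most $\sigma^2$. The initial gap is at most $C(1+\theta\min\{\eta,a\}T)\le D$. The instance is thus admissible.

We start at $y_1=\eta$, $x_1=0$, $z_1=0$, and prove by induction that $y_t=\eta t$ for $t\le T$. Assume this holds up to time $t$, and write $e_q=e(\eta q)$ and $e_q'=e'(\eta q)$.

**The second row.** Coordinate $k$ of $x$ has zero momentum while $y\le k$, and afterwards moves by at most $\eta$ per step. It therefore stays in $[-4,4]$ while $y\le k+4$. So $\psi$ acts as the identity wherever it matters, and for $q\le t$,
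$$\nabla_xF=\frac{e_q-e_{q-1}}\eta,\qquad\partial_yF=\phi_q-\Gamma'(y_q),\qquad\phi_q:=\frac{\langle e_q'-e_{q-1}',x_q\rangle}\eta .$$
In particular the gradient norm is at least $c$ at these iterates. To complete the induction, we must show that the momentum of $y$ is negative, that is, $\mathsf A_t[\phi]<\mathsf A_t[\Gamma'(y_q)]$.

The momentum of $z$ is $\sigma W_q$. By (3), the momentum of $x$ is $\mu(e_q-\bar e_q)$, where
$$\bar e_q=\beta^{q-1}e_0+\mathsf A_{q-1}[e]$$
is a convex combination of $e_0,\dots,e_{q-1}$. The two momenta are normalized together, so
$$v_q:=\|x_{q+1}-x_q\|_2/\eta\le u_q .$$
Put $v_q=0$ for $q\le0$, and $\bar v_q=\eta\sum_{i=0}^{\ell-1}v_{q-i}$. By (8) and $\eta\ell\le5$,
$$\bar v_q\le5\big(\theta+\mathbf 1\{q<t_1+\ell\}\big).\tag{9}$$

Let $V_q=\langle e'_q,x_{q+1}\rangle$, so that $V_0=0$. The coordinates of $x$ entering $\phi_q$ or $V_q$ have moved only during the preceding $\ell$ steps. Therefore
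$$|\phi_q|\le C\bar v_{q-1}\le C,\qquad|V_q|\le C\bar v_q.\tag{10}$$

**Cancellation in the gradient of the clock.** Directly from the definitions,
$$\phi_q=\frac{V_q-V_{q-1}}\eta+\omega_q,\qquad\omega_q:=\frac{\langle e_q',x_q-x_{q+1}\rangle}\eta .\tag{11}$$
We always have $|\omega_q|\le Cv_q$. We claim that $|\omega_q|\le C\mu v_q$ for $q>\ell$. This is immediate if $\mu>1/10$.

If $\mu\le1/10$, note that among $e_0,\dots,e_{q-1}$ only the last $\ell$ can overlap the supports of $e_q$ and $e'_q$. Their total weight in $\bar e_q$ is at most $a\ell\le5\mu$. Using $\langle e_q',e_q\rangle=0$, we get
$$|\langle e_q',e_q-\bar e_q\rangle|\le C\mu,\qquad\|e_q-\bar e_q\|_2\ge\langle e_q,e_q-\bar e_q\rangle\ge\tfrac12 .$$
The claim follows because $x_q-x_{q+1}$ is parallel to $e_q-\bar e_q$.

**The clock does not reverse.** Let
$$\rho_t=\beta^{\max\{0,\,t-t_1-2\ell\}},\qquad K_t=\mathsf A_t[\mathbf 1\{q\le2\ell\}].$$
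By (9), each of $\bar v_t$, $\mathsf A_{t-1}[\bar v]$ and $\mathsf A_t[\bar v_{q-1}]$ is at most $C(\theta+\rho_t)$. If $\mu\ge1$, then (10) gives $\mathsf A_t[\phi]\le C(\theta+\rho_t)$.

If $\mu<1$, then $1-\beta^\ell\ge\mu/2$. Grouping the steps into windows of length $\ell$ gives
$$\mathsf A_t[v]\le\mu\sum_{l\ge0}\beta^{l\ell}\,\bar v_{t-l\ell}\le C(\theta+\rho_t).$$
So by (3), (10), (11) and the claim,
$$\mathsf A_t[\phi]=\mu\big(V_t-\mathsf A_{t-1}[V]\big)+\mathsf A_t[\omega]\le C\mu(\theta+\rho_t)+CK_t .$$

In both cases, $\mathsf A_t[\phi]\le C\hat\mu(\theta+\rho_t)+CK_t$. For $t>2\ell$ we have
$$K_t=\beta^{t-2\ell}(1-\beta^{2\ell})\ge\hat\mu\beta^{t-2\ell}/2 .$$
Since $\beta^{t_1}\ge e^{-130}$, both $\hat\mu\rho_t$ and $\hat\mu\theta\beta^t$ are then at most $CK_t$. For $t\le2\ell$, (10) gives $\mathsf A_t[\phi]\le CK_t$ directly. Thus, in all cases,
$$\mathsf A_t[\phi]\le C_1\big(K_t+\hat\mu\theta(1-\beta^t)\big)$$
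for a universal $C_1$. None of these estimates involves $\Gamma$, so we may use this constant in its definition.

Since $2\ell\eta\le10$, the average $\mathsf A_t[\Gamma'(y_q)]$ is at least twice the right side, which is positive. The momentum of $y$ is therefore negative, and $y_{t+1}=\eta(t+1)$. ∎

### 7.3 Proof of Theorems 3 and 4

We use the reductions of Sec. 7.2. By Propositions 1 and 2, which hold for every $T$, we may assume $\eta\le\eta_0$ and $an\le64$. Then $\beta^n\ge e^{-128}$. Proposition 3 with $\theta=1$ shows that $T\le cD/a$ iterations do not suffice. It remains to show that the algorithm fails for every $T$ when
$$a\ge\frac C{n\sigma}\quad\text{(fixed order, or single shuffling with small }\epsilon),\qquad a\ge\frac C{\sqrt n\,\sigma}\quad\text{(single shuffling).}$$

Take $F$ as in Proposition 2, and $f_i'=F'+\xi_i$ with $\sum_i\xi_i=0$. Suppose that, in the order being used, the partial sums satisfy $S_j\ge0$ for all $j$ and $S_j=0$ for $j\ge\lfloor n/2\rfloor$. Let $\bar S=\frac1n\sum_{j=1}^nS_j$, and extend $S$ periodically. If $t$ is step $j\ge\lfloor n/2\rfloor$ of epoch $k$, then
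$$\mathsf A_{t-1}[S]\ge an\bar S\sum_{l=1}^k\beta^{nl}\ge\beta^n\bar S\,(1-\beta^{nk}).$$
As long as $F'=1$ along the trajectory, (3) therefore gives
$$m_t=1-\beta^t-a\mathsf A_{t-1}[S]\le(1-\beta^{nk})(1-a\beta^n\bar S).\tag{12}$$
If $a\beta^n\bar S\ge2$, more than half of the steps in each epoch increase $y$. Then $y\ge-n$ and $F'(y)=1$ forever.

**Fixed order.** Let $\xi_i=\sigma$ for the first $\lfloor n/4\rfloor$ indices, $\xi_i=-\sigma$ for the next $\lfloor n/4\rfloor$, and $\xi_i=0$ otherwise. Then $\bar S=\sigma\lfloor n/4\rfloor^2/n\ge cn\sigma$. This proves Theorem 4.

**Single shuffling.** Let $\xi_1=-\xi_2=\sigma\sqrt{n/2}$, and $\xi_i=0$ otherwise. With probability at least $(1/5-1/n)^2>1/30$, index 1 is in a position at most $n/5$ and index 2 is in a position in $(3n/10,n/2]$. On this event the partial sums have the required form, and $\bar S\ge c\sqrt n\,\sigma$. This proves the first part of Theorem 3.

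**Single shuffling with small $\epsilon$.** Assume $a\ge C/(n\sigma)$. The fixed-order pattern $\xi$ has at most $3^n$ rearrangements. Give each of them its own interval on the negative axis, of length $\log(2+\sigma)/a+4n$, with gaps of length $2\sigma$ between the intervals. Let $\xi(y)$ equal the corresponding rearrangement on each interval, be linear across the gaps, and be constant beyond the two ends.

Extend the region where $F'=1$ to contain all the intervals, and set $f_i'=F'+\xi_i(y)$. The smoothness and variance conditions hold. The initial gap is at most $C3^nn\sigma\log(2+\sigma)$. This is below $D$ for small $\epsilon$, since $\sigma$ grows as $1/\epsilon$ and $D$ as $1/\epsilon^2$.

Whatever the permutation, one interval $I$ presents the fixed-order pattern. Consider an uninterrupted stay in $I$, and number the epochs that begin during it by $k=1,2,\dots$. The momentum inherited at the start of the first has magnitude at most $1+\sigma$. By (12), at steps $j\ge\lfloor n/2\rfloor$ of epoch $k$,
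$$m_t\le(2+\sigma)\beta^{n(k-1)}-1 .$$
This is negative once $n(k-1)>\log(2+\sigma)/a$. During the stay, $y$ can therefore decrease by at most $\log(2+\sigma)/a+3n$. Steps have length less than one, so the iterate never crosses $I$, and $F'(y_t)=1$ for all $t$. ∎

### 7.4 Proof of Theorem 5

We have $\langle\nabla F(X_t),U_t\rangle\ge\|\nabla F(X_t)\|_*-2\|M_t-\nabla F(X_t)\|_*$. Substituting this in (7) and applying Lemma 1 gives the bound. For the stated parameters, (2) ensures $an\le1$ and $\epsilon^2\le L\Delta$, and each of the four terms is a small multiple of $\epsilon$. ∎

## A Technical Lemmas

In both lemmas, $n\ge128$, $an\le64$, and $W_t=\mathsf A_t[\mathbf b_{i_q}-\mathbf 1/n]$.

**Lemma 2.** *For any permutations and any epoch, the sum of $1/\|W_t\|_2$ over all but two steps of the epoch is at most $C\sqrt n/a$.*

*Proof.* Split the epoch into two runs of at most $\lceil n/2\rceil$ consecutive steps. Let $t'<t$ lie in the same run, and put $\tau=t-t'\le n/2$. The vector $W_t-\beta^\tau W_{t'}$ is obtained by centering a vector with exactly $\tau$ nonzero entries, each at least $a\beta^n$. By Cauchy–Schwarz, its squared norm is at least $(1-\tau/n)\tau a^2\beta^{2n}$. Hence
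$$\|W_t\|_2+\|W_{t'}\|_2\ge ca\sqrt\tau .$$

Let $t^*$ minimize $\|W_t\|_2$ within the run. Then $\|W_t\|_2\ge ca\sqrt{|t-t^*|}$ throughout the run. Omit $t^*$ from each run and sum the reciprocals. ∎

**Lemma 3.** *Let $H=\lceil1/(an)\rceil$. Under random reshuffling, for each $t>nH$,*
$$\Pr\big(\|W_t\|_2\ge ca^{3/2}n\big)\ge1-e^{-cn}.$$

*Proof.* Condition on all permutations except those of the $H$ epochs immediately before the one containing $t$. Coordinate $i$ of $W_t$ is then a constant plus $\sum_{l=1}^HY_{l,i}$. Here $Y_{l,i}=a\beta^{t-\tau_{l,i}}$, and $\tau_{l,i}$ is the time at which index $i$ is used in the $l$-th of these epochs.

Reveal these times for $i=1,\dots,\lfloor n/2\rfloor$ in turn. Given the earlier indices, $Y_{1,i},\dots,Y_{H,i}$ are independent, and each is uniform on at least $n/2$ values. These values lie in an interval of length $a^2n$, and any two differ by at least $a^2\beta^{n(H+1)}\ge ca^2$. The sum therefore has variance at least $cHa^4n^2$ and fourth central moment at most $3H^2a^8n^4$.

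Whatever the conditional mean of $W_t(i)$, it follows that conditionally
$$\mathbb E\,W_t(i)^2\ge cHa^4n^2\ge ca^3n,\qquad\mathbb E\,W_t(i)^4\le C\big(\mathbb E\,W_t(i)^2\big)^2 .$$
By the Paley–Zygmund inequality, $W_t(i)^2\ge ca^3n$ with conditional probability at least $c$. The number of coordinates with this property stochastically dominates a binomial variable with parameters $\lfloor n/2\rfloor$ and $c$. By a Chernoff bound it is at least $cn$ with probability at least $1-e^{-cn}$, and in that case $\|W_t\|_2^2\ge ca^3n^2$. ∎
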